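# The Size of Objective-Independent Semidefinite Relaxations for Quadratic Fractional Optimization with Two or Three Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ratio of two quadratic functions can be minimized over an ellipsoid by an exact semidefinite relaxation of order $n+2$ whose feasible set does not depend on the numerator. We study how large relaxations with this independence property must be when there are two indefinite or three strictly convex quadratic constraints. For explicit problems of both kinds in $n\ge n_0$ variables, and every accuracy $0<\varepsilon\le n^{-C}$, the least order lies between $\varepsilon^{-cn}$ and $\varepsilon^{-2n}$, where $n_0,c,C$ are absolute positive constants. Up to the constant in the exponent, no such relaxation improves on discretizing the feasible region, although the optimal values can be approximated in polynomial time. For sufficiently small $\varepsilon$, a corresponding lower bound holds for all constraint data satisfying an open inertia condition.

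**Keywords:** Quadratic fractional optimization, Semidefinite optimization relaxation, Extension complexity, Sums of squares.

**2020 Mathematics subject classification:** 90C32, 90C22, 90C26, 90C60.

## 1. Introduction

Ratios of quadratic functions are minimized in data fitting, signal processing and portfolio selection. The standard example is total least squares, whose objective is $|Ax-b|^2/(1+|x|^2)$. Prior information on the solution usually enters through quadratic inequalities, which leads to

$$\min\ \frac{f(x)}{g(x)}\quad\text{s.t.}\quad q_i(x)=x^TA_ix+b_i^Tx+c_i\le0,\quad i=1,\dots,p. \tag{1.1}$$

Here $f,g$ are quadratic, the $A_i$ are symmetric, and $g>0$ on the feasible region $\Omega\subseteq\mathbb R^n$.

The case $p=1$ is well understood. Following Beck and Teboulle [2], Salahi and Fallahi [17] treated $A_1\succ0$, $c_1<0$. They combined the Charnes–Cooper transformation with the rank-one decomposition of [19] to obtain an exact semidefinite optimization (SDO) relaxation, and asked whether weaker conditions suffice. Nguyen, Sheu and Xia [16] removed the convexity of the constraint under a Slater condition. For every fixed $p$, the existence of a feasible point with $f-\lambda g\le0$ can be decided in polynomial time ([13]; see also [4]). One might therefore expect small and accurate relaxations for $p=2$ or $3$. We show that they do not exist in general.

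Fix the constraints and the denominator, and write $\Phi_f$ for the objective. Let $\|f\|$ be the spectral norm of the symmetric matrix of order $n+1$ that represents $f$. An *SDO relaxation of order $r$* consists of

- an affine section $\mathcal S$ of the cone of positive semidefinite $r\times r$ matrices,
- a point $X(x)\in\mathcal S$ for each $x\in\Omega$,
- an affine function $\ell_f$ for each $f$, with $\ell_f(X(x))=\Phi_f(x)$ on $\Omega$.

It has *accuracy* $\varepsilon$ if $\inf_{\mathcal S}\ell_f\ge\inf_\Omega\Phi_f-\varepsilon$ whenever $\|f\|\le1$. We write $r(\varepsilon)$ for the least order that achieves this.

This is the usual model of extension complexity [15]. The essential restriction is that $\mathcal S$ does not depend on $f$. It may depend on $\varepsilon$ and on all other data, and the maps $X(\cdot)$ and $f\mapsto\ell_f$ are arbitrary. With one slack variable, the theorem of [17] gives $r(0)\le n+2$.

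Let $d=\lfloor n/2\rfloor$ and $\xi=(x_1+ix_2,\dots,x_{2d-1}+ix_{2d})$. Define real quadratic forms by $Q_1(x)+iQ_2(x)=\xi^T\xi$. Our model problems are

$$\inf\ \frac{f(x)}{1+|x|^2}\quad\text{s.t.}\quad Q_1(x)\le0,\quad Q_2(x)\le0, \tag{I}$$

$$\min\ \frac{f(x)}{1+|x|^2}\quad\text{s.t.}\quad |x|^2\le1,\quad |x|^2+\tfrac12Q_j(x)\le1\quad(j=1,2), \tag{II}$$

$$\min\ f_0(x)+\frac{f_1(x)}{2+Q_1(x)}+\frac{f_2(x)}{2+Q_2(x)}\quad\text{s.t.}\quad |x|^2\le1. \tag{III}$$

In (III), $f=(f_0,f_1,f_2)$ and $\|f\|=\max_j\|f_j\|$. For each of them we prove

$$\varepsilon^{-cn}\le r(\varepsilon)\le\varepsilon^{-2n}\qquad(n\ge n_0,\ 0<\varepsilon\le n^{-C}).$$

Thus accuracy $n^{-C}$ already requires order at least $n^{cCn}$. In any fixed dimension $n\ge n_0$, the order is exponential in the number of correct digits. By contrast, the second-order cone has linear approximations whose size is linear in that number [3].

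The closest earlier results are of two kinds. Scheiderer [18] found convex semialgebraic sets without an exact semidefinite description; see also Fawzi [9]. These theorems give no rate in $\varepsilon$. Lee, Raghavendra and Steurer [15] proved superpolynomial lower bounds for combinatorial problems, and exponential bounds have recently appeared [14, 21]. Those problems have finite feasible sets, so their complexity stays bounded as $\varepsilon\to0$. Approximate descriptions of separable quantum states are studied in [10]. We know of no published bound of the form $\varepsilon^{-cn}$ for a problem with a fixed number of quadratic constraints.

We borrow several ideas. The passage from relaxations to factorizations is from [12], and the rescaling of factorizations from [5]. Extracting a sum of squares by Taylor expansion is from [9, 18]. Our smoothing lemma is a variant of the Fourier argument for Radon transforms and velocity averages [11]. The main step is to apply it twice: first to a factorization, and then to a parallel sum [1] formed from the smoothed factors.

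Section 2 reduces the problems to a homogeneous one, and Section 3 proves a lower bound for it. Section 4 derives the bounds on SDO relaxations.

Throughout, $A\bullet B=\mathrm{Tr}(A^TB)$, and $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ are the Euclidean, spectral and Frobenius norms. Derivatives and polynomials on $\mathbb C^m$ refer to its real coordinates, and $D^j$ is the $j$th derivative as a multilinear map. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2. Homogenization

Let $\mathcal C_d=\{\xi\in\mathbb C^d:\xi^T\xi=0\}$. A Hermitian form $h$ is *admissible* if $\|h\|\le1$ and $h\ge0$ on $\mathcal C_d$.

**Lemma 2.1.** *If $h$ is admissible, then $h(\xi)\ge-2|\xi^T\xi|$ for all $\xi\in\mathbb C^d$.*

*Proof.* Let $\xi\ne0$. After multiplying by a unit scalar, we have $\xi=a+ib$ with real vectors $a\perp b$ and $|a|\ge|b|$. Then $\xi'=(|b|/|a|)a+ib$ lies in $\mathcal C_d$, and

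$$|h(\xi)-h(\xi')|\le2|\xi|\,|\xi-\xi'|\le2(|a|+|b|)(|a|-|b|)=2|\xi^T\xi|.\qquad\square$$

A *$\delta$-factorization of order $r$* in dimension $d$ assigns real positive semidefinite $r\times r$ matrices $U(\xi)$ to the unit vectors of $\mathcal C_d$, and $V(h)$ to the admissible forms, so that

$$|h(\xi)-U(\xi)\bullet V(h)|\le\delta .$$

**Lemma 2.2.** *Suppose that each unit vector $\xi\in\mathcal C_d$ is assigned a point $x(\xi)\in\Omega$ and a weight $0<\omega(\xi)\le\bar\omega$. Suppose that for each admissible $h$ there is $f$ with $\|f\|\le\Lambda$ such that*

$$\Phi_f\ge0\ \text{ on }\Omega,\qquad|\omega(\xi)\Phi_f(x(\xi))-h(\xi)|\le a\ \text{ for all such }\xi .$$

*Then an SDO relaxation of order $r$ and accuracy $\varepsilon$ yields an $(a+\bar\omega\Lambda\varepsilon)$-factorization of order $r+1$.*

*Proof.* Restricting to the sum of the ranges of the matrices in $\mathcal S$, we may assume that $\mathcal S$ contains a positive definite matrix. The affine function $\Lambda(\ell_{f/\Lambda}+\varepsilon)$ is nonnegative on $\mathcal S$. By strong duality it equals $B\bullet X+\beta$ there, with $B\succeq0$ and $\beta\ge0$. Take $U(\xi)=\omega(\xi)\,\mathrm{diag}(X(x(\xi)),1)$ and $V(h)=\mathrm{diag}(B,\beta)$. $\square$

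Write $\langle y,y'\rangle=y^Ty'$ for the complex bilinear form. We identify $\mathbb C^m\times\mathbb C^l\times\mathbb C^l$ with $\mathbb C^{m+2l}$ through the unitary map

$$(u,w,v)\mapsto\big(u,\ (w+v)/\sqrt2,\ i(w-v)/\sqrt2\big).$$

For $y=(u,w,v)$ we then have $\langle y,y\rangle=\langle u,u\rangle+2w^Tv$. In particular,

$$\nu(y)=\big(y,\,1,\,-\tfrac12\langle y,y\rangle\big)\in\mathcal C_{m+2}\qquad(y\in\mathbb C^m).$$

A *motion* of $\mathbb C^m$ is a map $\gamma(y)=Jy+b$, where $J$ is complex linear and preserves $\langle\cdot,\cdot\rangle$. Its homogenization

$$\hat\gamma(y,w_0,v_0)=\big(Jy+w_0b,\ w_0,\ v_0-\langle b,Jy\rangle-\tfrac12\langle b,b\rangle w_0\big)$$

preserves the bilinear form on $\mathbb C^{m+2}$, so its inverse is its transpose. Moreover,

$$\hat\gamma(\nu(y))=\nu(\gamma(y)),\qquad\|\hat\gamma^{-1}\|=\|\hat\gamma\|\le(1+\|J\|+|b|)^2. \tag{2.1}$$

The hard objectives come from one family of forms. For $u\in\mathbb C^3$ put $\chi(u)=|u_1|^2-|u_2|^2-|u_3|^2$. For $0<\eta\le1$ define, on $\mathbb C^3\times\mathbb C^l\times\mathbb C^l$,

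$$h_\eta(u,w,v)=4|v|^2-2\eta^2\chi(u)+\eta^4|w|^2. \tag{2.2}$$

On $\mathcal C_{3+2l}$ we have $\chi(u)\le|u^Tu|\le2|w||v|$, so $h_\eta\ge(2|v|-\eta^2|w|)^2$ there. Hence $h_\eta/4$ is admissible. We shall restrict it so as to obtain

$$p_\tau(z)=|z^Tz|^2-2\chi(z)+\tau,\qquad z\in\mathbb C^3 .$$

**Lemma 2.3.** *There is an absolute constant $\delta_0\in(0,1)$ with the following property. There do not exist $\tau\in[1,3]$, a sum of squares $s$ of degree at most four, and a real polynomial $\varphi$ of degree at most three such that*

$$|p_\tau-s-\varphi|\le\delta_0\quad\text{and}\quad\varphi\ge-\delta_0\qquad\text{for }|z|\le1/\delta_0 .$$

*Proof.* First, $p_\tau$ is not a sum of squares. Suppose $p_\tau=\sum_j(a_j+l_j+g_j)^2$, with real constants $a_j$, linear forms $l_j$ and quadratic forms $g_j$. Then $\sum g_j^2=|z^Tz|^2$, so each $g_j$ vanishes at $e_a\pm ie_b$ for $a\ne b$. The parallelogram identity gives $g_j(e_a)+g_j(ie_b)=0$. Adding the cases $(1,2)$ and $(3,1)$ and subtracting the case $(3,2)$ gives $g_j(e_1)+g_j(ie_1)=0$. Now evaluate the identity $-2\chi=\sum(l_j^2+2a_jg_j)$ at $e_1$ and $ie_1$ and add. This gives $-4\ge0$, which is false.

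If the lemma failed, there would be such triples for a sequence of values $\delta_0\to0$. On the unit ball they satisfy $0\le s\le p_\tau+2$ and $-1\le\varphi\le p_\tau+1$, so a subsequence converges. The cone of sums of squares of degree at most four is closed. In the limit, $p_\tau=s+\varphi$ with $s$ in this cone and $\varphi\ge0$ everywhere. A nonnegative polynomial of degree at most three has degree at most two and is a sum of squares. This contradicts the first paragraph. $\square$

The last lemma of this section is needed only for general constraint data. Say that a pair $(E_1,E_2)$ of real symmetric matrices has *index at least $t$* if $\lambda_1E_1+\lambda_2E_2$ has at least $t$ negative eigenvalues for every $(\lambda_1,\lambda_2)\ne0$. A *regular zero* of the pair is a vector $a$ with $a^TE_1a=a^TE_2a=0$ and with $E_1a,E_2a$ independent.

**Lemma 2.4.** *A pair of index at least $2$ has a regular zero. For a pair of index at least $4d$, there is an injective real linear map $T$ on $\mathbb C^d$ with*

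$$(T\xi)^TE_1(T\xi)+i\,(T\xi)^TE_2(T\xi)=\xi^T\xi .$$

*Proof.* For the first claim, factor out the common kernel. The remaining dimension is at least four. In dimension at least three, two real quadratic forms without a definite combination have a common zero $a\ne0$ [7].

If $a$ is not regular, change the basis of the pencil so that $E_1a=0\ne E_2a$. Since $E_1$ is indefinite, the vectors $y$ with $y^TE_1y=0$ and $E_1y\ne0$ span the space. Choose one with $a^TE_2y\ne0$. For a suitable scalar $\theta$, the vector $y'=y+\theta a$ is a common zero. It is regular, because $E_1y'\neq0$ is orthogonal to $a$ and $E_2y'$ is not.

For the second claim, choose $a_1,\dots,a_{2d}$ successively. Given $j<2d$ of them, restrict the pair to the orthogonal complement of the $2j$ vectors $E_1a_i,E_2a_i$. The restriction has index at least $4d-2j\ge2$. Let $a_{j+1}$ be a regular zero of it.

The matrix $T_0=[a_1,\dots,a_{2d}]$ satisfies $T_0^TE_1T_0=T_0^TE_2T_0=0$, and $[E_1T_0,\,E_2T_0]$ has full column rank. Hence the map $T\mapsto(T^TE_1T,\,T^TE_2T)$ into pairs of symmetric matrices has surjective derivative at $T_0$. Injective matrices near $T_0$ therefore attain a small positive multiple of the required pair. Rescale $T$. $\square$

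## 3. Smoothing

A factorization need not even be continuous. The first lemma shows that suitable averages of it have many derivatives.

**Lemma 3.1.** *Let $k\ge3$, $1\le m\le k$, $l=5k$ and $R>0$. Let $\Psi$ be a Borel map from the ball of radius $l^3R$ in $\mathbb C^m\times\mathbb C^l\times\mathbb C^l$ into a Euclidean space, with $|\Psi|\le a$. Let $w$ be uniform in the ball of radius $R$ in $\mathbb R^l$. There is a motion $\gamma(y)=Jy+b$, with $\|J\|\le10l^2$ and $|b|\le R$, such that*

$$z\mapsto\mathbb E_w\,\Psi(\gamma(z,w,0)),\qquad|z|<R,$$

*agrees almost everywhere with a $C^k$ function $\bar\Psi$ satisfying*

$$|D^j\bar\Psi|\le a\,k^{O(k)}R^{-j}\qquad(0\le j\le k).$$

*Proof.* By scaling, assume $R=a=1$. The stated bounds on $\gamma$ keep $\gamma(z,w,0)$ in the domain of $\Psi$ for $|z|<1$. Extend $\Psi$ by zero, and let $\mathcal B$ be the unit ball of $\mathbb R^l$. All balls used below have volume between $k^{-O(k)}$ and $k^{O(k)}$.

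Take a random $L\in\mathbb C^{m\times l}$ and a random $S=-S^T\in\mathbb C^{l\times l}$, whose free entries have independent standard normal real and imaginary parts. Put

$$J(u,w,v)=\big(u+Lw,\ w,\ v-L^Tu-\tfrac12L^TLw+Sw\big).$$

This map preserves $u^Tu+2w^Tv$. By Markov's inequality, the event $\mathcal E$ that $\|L\|_F^2+\|S\|_F^2\le16l^2$ has probability at least $3/4$. On $\mathcal E$ we have $\|J\|\le1+12l+8l^2\le10l^2$. For $b=(0,0,c)$, the required mean is $G(z,c)/\mathrm{vol}\,\mathcal B$, where

$$G(z,c)=\int_{\mathcal B}\Psi\big(z+Lw,\ w,\ c-L^Tz-\tfrac12L^TLw+Sw\big)\,dw .$$

Use the unitary Fourier transform for the pairing $\mathrm{Re}(\alpha^Tu+\zeta^Tv)$, and transform $\Psi$ only in its first and third arguments. A change of variables gives

$$\widehat G(\alpha-L\zeta,\zeta)=\int_{\mathcal B}\widehat\Psi(\alpha,w,\zeta)\,e^{i\kappa^Tw}dw,\qquad\kappa=\mathrm{Re}\big[L^T(\alpha-\tfrac12L\zeta)+S^T\zeta\big].$$

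Fix $\alpha$ and $\zeta\ne0$. The distribution of $(L,S)$ is invariant under real rotations of $w$, so we may assume that only $\zeta_1,\zeta_2$ are nonzero. Condition on $S_{12}$ and the first two columns of $L$. This fixes $\kappa_1$, $\kappa_2$ and

$$\sigma^2=|\alpha-\tfrac12L\zeta|^2+|\zeta|^2 .$$

The coordinates $\kappa_3,\dots,\kappa_l$ are then independent centered normal variables of variance $\sigma^2$. Their joint density is at most $(2\pi\sigma^2)^{-(l-2)/2}$. Apply Plancherel's theorem in $w_3,\dots,w_l$ and the Cauchy–Schwarz inequality in $(w_1,w_2)$. After removing the conditioning, we get

$$\mathbb E\big[\sigma^{l-2}|\widehat G(\alpha-L\zeta,\zeta)|^2\big]\le\pi(2\pi)^{(l-2)/2}\int_{\mathcal B}|\widehat\Psi(\alpha,w,\zeta)|^2dw .$$

On $\mathcal E$ we have $|\alpha-L\zeta|\le3l\sigma$. Integrate over $(\alpha,\zeta)$ and substitute $\beta=\alpha-L\zeta$. It follows that some $(L,S)\in\mathcal E$ satisfies

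$$\iint|\beta|^{l-2}|\widehat G(\beta,\zeta)|^2\,d\beta\,d\zeta\le k^{O(k)} .$$

By Plancherel's theorem in $\zeta$, there is $c$ with $|c|\le1$ such that $G_c=G(\cdot,c)$ satisfies $\int|\beta|^{l-2}|\widehat G_c|^2\le k^{O(k)}$. The function $G_c$ is bounded by $\mathrm{vol}\,\mathcal B$ and is supported in $|z|\le2l^3$. Hence also $\int(1+|\beta|)^{l-2}|\widehat G_c|^2\le k^{O(k)}$.

Since $l-2-2k\ge2m+1$, the Cauchy–Schwarz inequality gives

$$\int(1+|\beta|)^k|\widehat G_c(\beta)|\,d\beta\le k^{O(k)} .$$

Fourier inversion completes the proof. $\square$

The second lemma bounds derivatives in spectral norm, with no dependence on the order of the matrices.

**Lemma 3.2.** *Let $k\ge5$ and $0<\rho\le1$. Let $H$ be a $C^k$ map from the closed ball of radius $\rho$ in $\mathbb R^N$ to positive semidefinite matrices, with $\|D^kH\|\le\rho^{-k}$. There are a probability measure $\mu$ on this ball and a matrix $Z$ with*

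$$I\preceq Z\preceq3I+\int H\,d\mu$$

*such that $\|D^j(Z^{-1/2}HZ^{-1/2})\|\le(kN/\rho)^{O(1)}$ for $0\le j\le3$ on the ball of radius $\rho/(4k^2N)$.*

*Proof.* By scaling, assume $\rho=1$. Let $T$ be the Taylor polynomial of $H$ of degree $k-1$ at the origin. Then $\|D^j(H-T)\|\le1$ for $j\le k$, so $P=T+I$ satisfies $0\preceq P\preceq H+2I$ on the ball. Let $\mu$ be the distribution of $t\theta$, with $t$ uniform in $[-1,1]$ and $\theta$ independent and uniform on the unit sphere. Put $Z=I+\int P\,d\mu$.

Fix $y$ with $y^TZy=1$. The polynomial $q=y^TPy$ is nonnegative on the ball, and $\int q\,d\mu\le1$. Let $q_j$ be its homogeneous parts. Expansion in Legendre polynomials gives $\max_{|t|\le1}q(t\theta)\le k^2\,\mathbb E_t\,q(t\theta)$. Markov's inequality for polynomials then gives

$$|q_j(\theta)|\le k^{2j+2}\,\mathbb E_t\,q(t\theta).$$

The forms of degree $j$ make up a rotation invariant space of dimension at most $N^j$. Its reproducing kernel on the sphere is therefore bounded by $N^j$, so $\max_\theta|q_j(\theta)|\le N^j\,\mathbb E_\theta|q_j(\theta)|$. Consequently

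$$|q_j(x)|\le k^2(k^2N|x|)^j ,$$

and $|q|\le2k^2$ for $|x|\le1/(2k^2N)$. Markov's inequality on line segments bounds the derivatives of $q$ of order at most three by $(kN)^{O(1)}$ on the ball of half this radius. Since $|y|\le1$, the same bound holds for $y^THy$. $\square$

We can now prove the homogeneous lower bound.

**Theorem 3.3.** *There is an absolute constant $C_0$ with the following property. If $k\ge5$, $d\ge110k+35$, and a $\delta$-factorization of order $r$ exists in dimension $d$, then*

$$\delta\ge\big(k\,r^{1/k}\big)^{-C_0}.$$

*Proof.* Put $K=kr^{1/k}\ge5$. If $h$ is admissible in a smaller dimension, Lemma 2.1 shows that $\frac12h(\xi')+|\xi''|^2$ is admissible in the variables $(\xi',\xi'')$. At the cost of doubling $\delta$, we may therefore assume

$$d=11m+2,\qquad m=10k+3 .$$

We may also assume $0<\delta<1$.

*Step 1: normalization.* Replace $U(\xi)$ by its value at a nearest point of a finite $\delta$-net, with ties broken in a fixed order. Then $U$ is Borel, takes finitely many values, and has error at most $3\delta$. Compress all matrices to the sum of the ranges of these values.

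Let $\bar U$ maximize the determinant on their convex hull. Applying a congruence to $U$ and the inverse congruence to $V$, assume $\bar U=I$. The optimality condition gives $\mathrm{Tr}\,U\le r$. Also $\mathrm{Tr}\,V(h)=\bar U\bullet V(h)\le2$.

On the unit ball of $\mathbb C^{11m}$ put $U_0(y)=|\nu(y)|^2\,U(\nu(y)/|\nu(y)|)$. Since $|\nu(y)|^2\le9/4$,

$$\|U_0(y)\|_F\le3r,\qquad|h(\nu(y))-U_0(y)\bullet V(h)|\le7\delta .$$

*Step 2: the first average.* Apply Lemma 3.1 to $U_0$ on $\mathbb C^m\times\mathbb C^{5m}\times\mathbb C^{5m}$, with $m$ in place of $k$ and with radius $R_1=(5m)^{-3}$. We obtain a motion $\gamma_1$ and a positive semidefinite $C^k$ function $H$ on the open ball of radius $R_1$ in $\mathbb C^m$. It satisfies $\|D^kH\|\le rk^{O(k)}\le K^{O(k)}$ and

$$\big|H(y)\bullet V(h)-\mathbb E_{w_1}h\big(\nu(\gamma_1(y,w_1,0))\big)\big|\le7\delta \tag{3.1}$$

for every admissible $h$. Semidefiniteness and (3.1) hold almost everywhere, hence everywhere by continuity. In particular $H\bullet V(h)\le10$.

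Lemma 3.2 applies with $N=2m$ and some $\rho=K^{-O(1)}<R_1$. Put $\widetilde H=Z^{-1/2}HZ^{-1/2}$. On a ball of radius $\rho_1=K^{-O(1)}$ we have

$$\|D^j\widetilde H\|\le K^{O(1)}\quad(0\le j\le3). \tag{3.2}$$

Moreover, $Z\bullet V(h)\le16$ for every admissible $h$.

*Step 3: the second average.* For $0<\lambda\le1$, to be fixed below, write

$$\widetilde H=F^2+Y,\qquad F=\widetilde H(\widetilde H+\lambda I)^{-1/2},\qquad Y=\lambda\widetilde H(\widetilde H+\lambda I)^{-1}.$$

Then $0\preceq Y\preceq\lambda I$, so $\|Y\|_F\le\lambda\sqrt r$. Apply Lemma 3.1 to $Y$ on $\mathbb C^m=\mathbb C^3\times\mathbb C^{5k}\times\mathbb C^{5k}$, with radius $R_2=\rho_1/(5k)^3$. Since $Y$ is continuous, we obtain a motion $\gamma_2$ for which

$$\bar Y(z)=\mathbb E_{w_2}Y(\gamma_2(z,w_2,0))$$

is $C^k$ on $|z|<R_2$, with $\|D^k\bar Y\|_F\le\lambda K^{O(k)}$.

Now we choose the objective. Let $\gamma=\gamma_1\circ(\gamma_2\times\mathrm{id})$. Take $h_\eta$ from (2.2), with $w=(w_0,w_1,w_2)$ and $v=(v_0,v_1,v_2)$. By (2.1), there is $\Gamma=k^{O(1)}$, independent of $\lambda$ and $\eta$, such that $h=\Gamma^{-1}h_\eta\circ\hat\gamma^{-1}$ is admissible. Put

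$$W=\Gamma Z^{1/2}V(h)Z^{1/2},\qquad\text{so that}\quad\mathrm{Tr}\,W\le16\Gamma .$$

At the point $\nu((z,w_2,0),w_1,0)$, the form $h_\eta$ has the value

$$|z^Tz|^2-2\eta^2\chi(z)+\eta^4(1+|w_1|^2+|w_2|^2).$$

Substitute $y=\gamma_2(z,w_2,0)$ in (3.1) and average over $w_2$. For some $\tau\in[1,3]$ this gives

$$|e(z)+\psi(z)-\eta^4p_\tau(z/\eta)|\le7\Gamma\delta\qquad(|z|<R_2), \tag{3.3}$$

where

$$e(z)=\mathbb E_{w_2}\big\|F(\gamma_2(z,w_2,0))W^{1/2}\big\|_F^2,\qquad\psi(z)=\bar Y(z)\bullet W .$$

*Step 4: $\psi$ is nearly cubic.* We have $0\le\psi\le16\Gamma\lambda$ and $|D^k\psi|\le\lambda K^{O(k)}$. Hence there is $\rho_2=K^{-O(1)}<R_2/2$ such that, for $|z|\le R_2/2$ and $|\theta|=1$, the function $t\mapsto\psi(z+\rho_2t\theta)$ has $k$th derivative at most $\lambda$ in absolute value on $[-1,1]$. Its Taylor polynomial of degree $k-1$ at $0$ is therefore bounded there by $(16\Gamma+1)\lambda$. Markov's inequality gives

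$$|\partial_\theta^4\psi(z)|\le k^8\rho_2^{-4}(16\Gamma+1)\lambda\le\lambda K^{O(1)} .$$

The exponent depends on neither $\lambda$ nor $\eta$. Fix $\lambda=K^{-O(1)}$ so that the right side is at most $\delta_0^5$.

Let $\varphi$ be the cubic Taylor polynomial of $\psi$ at the origin. If $\eta\le\delta_0R_2/2$, then

$$|\psi(z)-\varphi(z)|\le\delta_0\eta^4/24\qquad(|z|\le\eta/\delta_0). \tag{3.4}$$

*Step 5: $e$ is nearly a sum of squares.* Differentiate the formula

$$(\widetilde H+\lambda I)^{-1/2}=\frac1\pi\int_0^\infty(\widetilde H+(\lambda+t)I)^{-1}\,t^{-1/2}dt$$

and use (3.2). This gives $\|D^3F\|\le(K/\lambda)^{O(1)}=K^{O(1)}$.

Let $T_{w_2}$ be the quadratic Taylor polynomial at the origin of $z\mapsto F(\gamma_2(z,w_2,0))W^{1/2}$. The remainder has Frobenius norm at most $K^{O(1)}|z|^3$. The polynomial $s=\mathbb E_{w_2}\|T_{w_2}\|_F^2$ is a sum of squares of degree at most four, and the triangle inequality in $L^2$ gives

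$$\big|\sqrt{s(z)}-\sqrt{e(z)}\big|\le K^{O(1)}|z|^3 .$$

Suppose that $7\Gamma\delta\le\delta_0\eta^4/4$. Since $\psi\ge0$, inequality (3.3) gives $e=O(\eta^4)$ for $|z|\le\eta/\delta_0$. Thus $|s-e|\le K^{O(1)}\eta^5$ on that ball, with an exponent independent of $\eta$. Fix $\eta=K^{-O(1)}\le\delta_0R_2/2$ so that this bound is at most $\delta_0\eta^4/4$.

By (3.3), (3.4) and $\psi\ge0$, the polynomials $\eta^{-4}s(\eta z)$ and $\eta^{-4}\varphi(\eta z)$ then contradict Lemma 2.3. For this $\eta$ we conclude that $\delta>\delta_0\eta^4/(28\Gamma)\ge K^{-O(1)}$. $\square$

## 4. SDO Relaxation

We first determine the size of relaxations of the model problems, up to the constant in the exponent.

**Theorem 4.1.** *There are absolute constants $n_0,c,C>0$ such that each of* (I), (II) *and* (III) *satisfies*

$$\varepsilon^{-cn}\le r(\varepsilon)\le\varepsilon^{-2n}$$

*for all $n\ge n_0$ and $0<\varepsilon\le n^{-C}$. The upper bound is achieved by a linear relaxation.*

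*Proof.* We apply Lemma 2.2, with $x(\xi)$ the real vector corresponding to $\xi$, padded by a zero if $n$ is odd. Let $h$ be admissible, regarded as a real quadratic form in $x$. In each case below, nonnegativity on $\Omega$ follows from Lemma 2.1.

For (I), take $f=h-2Q_1-2Q_2$ and $\omega=2$. Then $\|f\|=O(1)$ and $a=0$.

For (II), let $s_0=1-|x|^2$ and $s_j=s_0-Q_j/2$ be the slacks. On $\Omega$ we have $|Q_j|\le2(s_0+s_j)$. Take $f=h+4(2s_0+s_1+s_2)$ and $\omega=2$. Again $\|f\|=O(1)$ and $a=0$.

For (III), let $\Lambda=\varepsilon^{-1/2}$ and take

$$\Phi_f=h+\Lambda\sum_{j=1}^2\frac{Q_j^2}{2+Q_j}+\frac3\Lambda\ \ge\ -2|\xi^T\xi|+\frac\Lambda3|\xi^T\xi|^2+\frac3\Lambda\ \ge\ 0 .$$

This has the required form, because $Q_j^2/(2+Q_j)=Q_j-2+4/(2+Q_j)$. Here $\|f\|=O(\Lambda)$, $\omega=1$ and $a=3/\Lambda$.

In all three cases, a relaxation of order $r$ gives a $\delta$-factorization of order $r+1$ with $\delta=O(\sqrt\varepsilon)$. Take $k=\lfloor(d-35)/110\rfloor$, which is at least $n/250$ for large $n$. Theorem 3.3 yields

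$$r+1\ge\big(\delta^{-1/C_0}/k\big)^k. \tag{4.1}$$

If $\varepsilon\le n^{-C}$ with $C$ large enough, the right side is at least $\varepsilon^{-k/(4C_0)}$. This proves the lower bound.

For the upper bound, write $\Phi_f(x)=\sum_iM_i\bullet X_i(x)$, with at most three terms. Here $M_i$ represents a numerator, and $X_i(x)$ is $(1,x)(1,x)^T$ divided by the corresponding denominator. In (I), this matrix is $yy^T$ for a unit vector $y\in\mathbb R^{n+1}$. In (II) and (III), its entries are $O(1)$-Lipschitz on the unit ball.

Put $\varepsilon'=\varepsilon/(3(n+1)^2)$. By a volume argument there are $(O(1)/\varepsilon')^{n+1}$ points $x^j\in\Omega$ such that every tuple $(X_i(x))_i$, $x\in\Omega$, is entrywise within $\varepsilon'$ of some $(X_i(x^j))_i$. Minimize

$$\sum_j\mu_j\Phi_f(x^j)+\sum_iM_i\bullet E_i$$

over $\mu$ in the simplex and matrices $E_i$ with entries in $[-\varepsilon',\varepsilon']$. This is a linear relaxation of accuracy $\varepsilon$. Written with a diagonal matrix, its order is $(O(n^2)/\varepsilon)^{n+1}$, which is at most $\varepsilon^{-2n}$ when $n_0$ and $C$ are large enough. $\square$

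For small $\varepsilon$, the lower bound does not depend on the special choice of $Q_1,Q_2$.

**Theorem 4.2.** *There are absolute constants $t_0,c>0$ with the following property. Let $t\ge t_0$, and consider* (1.1) *with any quadratic denominator that is positive on $\Omega$. Assume that either*

(a) *$p=2$, and $(A_1,A_2)$ has index at least $t$, or*

(b) *$p=3$, all $A_i\succ0$, all $c_i=-1$, and $(A_1-A_3,\,A_2-A_3)$ has index at least $t$.*

*Then $r(\varepsilon)\ge\varepsilon^{-ct}$ for all sufficiently small $\varepsilon>0$, where the threshold may depend on the data.*

*Proof.* Constants in $O(\cdot)$ may depend on the data in this proof.

In case (a), Lemma 2.4 gives a regular zero of $(A_1,A_2)$. By the implicit function theorem, the equations $y^TA_iy+\theta b_i^Ty+\theta^2c_i=0$, $i=1,2$, have a solution $y$ for some small $\theta\ne0$. Put

$$x^0=y/\theta,\qquad e_i=q_i,\qquad s=-q_1-q_2 .$$

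In case (b), put

$$x^0=0,\qquad e_i=q_i-q_3,\qquad s=-q_1-q_2-2q_3 .$$

In both cases $e_1(x^0)=e_2(x^0)=0$, and $|e_1|+|e_2|\le s$ on $\Omega$.

Restrict the quadratic parts of $e_1,e_2$ to the subspace orthogonal to their gradients at $x^0$. The restricted pair has index at least $t-2$. With $d=\lfloor(t-2)/4\rfloor$, Lemma 2.4 gives an injective $T$ such that

$$e_1(x^0+T\xi)+i\,e_2(x^0+T\xi)=\xi^T\xi .$$

Write $x=x^0+T\xi+x'$, with $x'$ orthogonal to the range of $T$. Both $\xi$ and $x'$ are affine functions of $x$, and $|e_i(x)-e_i(x-x')|=O(|x'|(1+|x|))$. By Lemma 2.1 there is a constant $\beta$ such that every admissible $h$ satisfies

$$h(\xi)\ge-2s(x)-2\beta|x'|\sqrt{1+|x|^2}\qquad(x\in\Omega).$$

Hence, with $\Lambda=\varepsilon^{-1/2}\ge1$, the numerator

$$f(x)=h(\xi)+2s(x)+\Lambda|x'|^2+\beta^2(1+|x|^2)/\Lambda$$

is nonnegative on $\Omega$, and $\|f\|=O(\Lambda)$.

For a unit vector $\xi\in\mathcal C_d$ put $x(\xi)=x^0+\vartheta(\xi)T\xi$. In case (a) take $\vartheta=1$. In case (b) take the positive $\vartheta$ for which $q_3(x(\xi))=0$. By compactness, $\vartheta$ is bounded and bounded away from zero. All constraints are active at $x(\xi)$, so

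$$f(x(\xi))=\vartheta(\xi)^2h(\xi)+O(1/\Lambda).$$

Lemma 2.2, with $\omega=g(x(\xi))/\vartheta(\xi)^2$, gives an $O(\sqrt\varepsilon)$-factorization of order $r+1$. Now use (4.1) with $k=\lfloor(d-35)/110\rfloor$, which is at least $t/500$ for large $t$. $\square$

The normalization $c_i=-1$ in (b) amounts to the assumption $c_i<0$ of [17]. The index conditions are open, and (I) and (II) satisfy them with $t=\lfloor n/2\rfloor$. The exponent of order $n$ therefore persists under all small perturbations of their constraints.

**Remark 4.3.** The lower bound of Theorem 4.1 has two further instances.

First, the unit vectors of $\mathcal C_d$ are the vectors $(a+ib)/\sqrt2$ with $a,b$ orthonormal. So the bound holds for quadratic optimization over $d\times2$ matrices with orthonormal columns, with $n=2d$. For $d=3$ and homogeneous objectives, an exact relaxation was recently established [20].

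Second, it holds for minimizing quartic forms on the unit sphere, normalized by their maximum absolute value. Indeed, Lemma 2.2 applies to $|x|^2h+\Lambda|\xi^T\xi|^2+|x|^4/\Lambda$ with $\Lambda=\varepsilon^{-1/2}$. The sum of squares hierarchy reaches accuracy $\varepsilon$ at level $O(n/\sqrt\varepsilon)$ [8], hence with order $\varepsilon^{-O(n)}$. In the range of Theorem 4.1, its order is therefore within a fixed power of the best possible.

## 5. Conclusions

One quadratic constraint permits an exact relaxation of linear order. With two indefinite constraints, or three strictly convex ones, relaxations whose feasible set is independent of the numerator can require order $\varepsilon^{-\Theta(n)}$ for large $n$ and $\varepsilon\le n^{-C}$. The same holds for a quadratic function plus two ratios over a ball. Within this class of relaxations, the approach of [17] does not extend to these problems, even with size polynomial in $n$ and $1/\varepsilon$.

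We have not optimized the constants. The proof uses large linear spaces contained in an intersection of two quadrics, so it does not cover exactly two strictly convex constraints. Relaxations for that case are studied in [6], and it would be interesting to determine their optimal size.
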